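# On the exact rate of semi-parametric profile likelihood estimation with missing data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In missing data models, the profile likelihood involves an implicitly defined estimator of the distribution of the missing variable. Hirose (*Bernoulli* **22** (2016) 589–614) analysed this function by a contraction argument, which requires the missing fraction $w$ to be below $1/2$, and proposed to relax the requirement. We show that $w=1/2$ is a phase transition of the estimator itself. Among models in which the missing and the observed variable have finite Rényi information of order $\alpha$, the worst-case rate exponent of the maximum profile likelihood estimator is exactly $\min\{1/2,(\alpha-1)\gamma(w)\}$. The function $\gamma$ is explicit. It equals $1$ for $w\le1/2$ and then decreases strictly to $1/2$. When $(\alpha-1)\gamma(w)>1/2$, we prove efficiency, Wilks' theorem and consistency of the observed profile information. The sample spaces are arbitrary, and no entropy, Donsker or no-bias condition is imposed on the model.

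## 1. Introduction

Let $(X,Y)$ have the distribution
$$f(y|x;\theta)\,\mu(dy)\,G(dx),$$
where $\theta\in\Theta\subset R^d$, the measure $\mu$ is $\sigma$-finite and the distribution $G$ is unknown. Both variables take values in arbitrary measurable spaces. The range of $Y$ is divided into two sets $\mathcal Y_1$ and $\mathcal Y_2$. We always observe $Y$, and we observe $X$ only if $Y\in\mathcal Y_1$. Thus the missingness indicator is a part of $Y$.

For $n$ independent copies, let $V$ index the complete cases. The usual likelihood puts masses $g_i$, with sum one, on the observed values $X_i$:
$$L_n(\theta,g)=\prod_{i\in V}f(Y_i|X_i;\theta)g_i\ \prod_{j\in J}\ \sum_{i\in V}f(Y_j|X_i;\theta)g_i. \tag{1.1}$$
Here $J$ indexes the incomplete cases whose factor is not identically zero. If $f>0$, these are all the incomplete cases.

The function $\log L_n$ has a negative definite Hessian in $g$. Its maximizer $\hat g_\theta$ is therefore unique, and with $n'=|V|+|J|$ it solves
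$$n'\hat g_{\theta,i}=1+\sum_{j\in J}\hat p_{ij},\qquad \hat p_{ij}=\frac{f(Y_j|X_i;\theta)\hat g_{\theta,i}}{\sum_{l\in V}f(Y_j|X_l;\theta)\hat g_{\theta,l}}. \tag{1.2}$$
The profile log-likelihood is $pl_n(\theta)=n^{-1}\log L_n(\theta,\hat g_\theta)$. We write $\hat\theta_n$ for a global maximizer of $pl_n$ and $\hat G_n$ for the corresponding estimate of $G$.

Murphy and van der Vaart [10] showed that a profile likelihood behaves like a parametric one, given an approximately least favorable submodel which satisfies a no-bias condition and a Donsker condition. Van der Vaart [15] and van der Laan [14] proved efficiency of maximum likelihood estimators for partly censored and coarsened data. The latter identified the essential requirement, that each incomplete observation be compatible with enough complete ones. Zhang and Rockette [18] and Song, Zhou and Kosorok [13] treated regression with missing covariates. These works rely on empirical process conditions and give sufficient conditions for efficiency. More recently, Zou, Hu, Kremling and Näf [19] obtained Hellinger rates for sieve estimators with missing data under entropy conditions.

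Hirose [4, 5] took a direct route. He wrote (1.2) as an operator equation $g=\Psi(g)$ and differentiated its solution, assuming that $d_g\Psi$ has $L_1$ norm below one. For missing covariates he verified this when fewer than half of the cases are incomplete, and he left the removal of the restriction as future work.

We find what happens at every missing fraction. For $2\le p<\infty$ put
$$m_p(\sigma)=\frac{\sigma-\sigma^{p-1}}{1+\sigma^p},\qquad M_p=\max_{0\le\sigma\le1}m_p(\sigma).$$
The constant $M_p$ increases continuously and strictly from $M_2=0$ to the limit $M_\infty=1$. For $w>1/2$, let $p_w$ solve $wM_p^2=1-w$. For $w\le1/2$, let $p_w=\infty$. Define
$$\gamma(w)=1-1/p_w. \tag{1.3}$$

Our main result is that the worst-case rate exponent of $\hat\theta_n$ is $\min\{1/2,(\alpha-1)\gamma(w)\}$, where $\alpha$ is the order of a finite Rényi information between $X$ and $Y$. The critical order for efficiency is thus $1+1/\{2\gamma(w)\}$. It is $3/2$ throughout Hirose's range, equals $5/3$ at $w=8/9$, and tends to $2$ as $w\to1$. In particular, for every $w>1/2$ there is a regression model in which $\hat\theta_n$ is efficient when half of the covariates are missing, but is not even $\sqrt n$-consistent when the fraction $w$ is missing.

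We linearize (1.2) in empirical $L_2$ norms. Rigollet and Stromme [12] and González-Sanz and Hundrieser [3] used this device to avoid Donsker conditions in entropic optimal transport with bounded costs. Our kernels may vanish and be unbounded, and the associated operators need not be compact. This is what allows the missing fraction to affect the rate.

Section 2 gives examples. Section 3 states the main results and proves the upper bound. The lower bound is proved in Section 4, and Section 5 treats asymptotic normality. Two auxiliary proofs are in the Appendices.

## 2. Examples

### 2.1. Example 1 (regression with missing covariates)

An outcome $Z$ has conditional density $f(z|x;\theta)$. The covariate $X$ is missing with probability $w$, independently of $(X,Z)$. Take $Y=(Z,R)$, where $R$ is the missingness indicator. Then (1.1) is, up to a constant, the likelihood of Weaver and Zhou [17] and of [5, 13]. Our setting also permits the selection probability to depend on $Z$.

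### 2.2. Example 2 (partly censored data)

A random partition $S_0,S_1,\dots,S_N$ of the range of $X$ is drawn independently of $X$. The variable $Y$ records the partition and the cell containing $X$, and $X$ itself is seen if $X\in S_0$. There is no parameter $\theta$. Right, double and partly interval censoring have this form. We return to Examples 1 and 2 in Section 5.1.

### 2.3. Example 3 (a ladder)

Let $0<\tau<1$. A *level* $N$ has probabilities $q_k=(1-\tau^2)\tau^{2k}$, $k\ge0$. Given $N$, a *rung* $Z$ equals $N-1$ with probability $1/(1+\tau)$ and equals $N$ otherwise. Given $Z=k\ge0$, the level is then $k$ with probability $1/(1+\tau)$ and $k+1$ otherwise.

Fix $2<p<\infty$ and $0<\sigma<1$, and take
$$\tau=\sigma^p,\qquad h(k)=(-\sigma^{-2})^k.$$
Then $|h(k)|\asymp q_k^{-1/p}$, so $h(N)$ has a finite moment exactly for the orders below $p$. For $k\ge0$,
$$E[h(N)|Z=k]=\frac{1-\sigma^{p-2}}{1+\sigma^p}\,h(k).$$
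Since $h(k-1)+\tau h(k)=(\sigma^p-\sigma^2)h(k)$, it follows that
$$E\{E[h(N)|Z]\mid N=k\}=-m_p(\sigma)^2h(k),\qquad k\ge1. \tag{2.1}$$

The ladder is modelled on the radial part of random walk on a tree, whose $L_p$ spectrum depends on $p$ (Figà-Talamanca and Picardello [2]). It is used for all our lower bounds.

## 3. Main results

From now on, $\theta_0$ and $G$ are the true values. Expectation under $(\theta,G)$ is written $E_\theta$, and $\theta$ is omitted when it equals $\theta_0$. Let $P$ be the law of one observation, $P_n$ the empirical measure, and $Q$ the law of $Y$ restricted to $\mathcal Y_2$. We write $G\psi=\int\psi\,dG$, and similarly for other measures. Put
$$f_Y(y;\theta)=\int f(y|x;\theta)G(dx),\qquad \pi_\theta(x)=\int_{\mathcal Y_1}f(y|x;\theta)\mu(dy).$$

*Definition (information operator).* Let $r_\theta(x,y)=f(y|x;\theta)/f_Y(y;\theta_0)$. For a function $\phi(x,y)$ define
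$$K\phi(y)=\int r\phi\,G(dx),\qquad K^*\phi(x)=\int r\phi\,Q(dy).$$
Then $K1=1$ and $K^*1=1-\pi$ almost everywhere. The score operator for $G$ maps $h(x)$ to $Bh$, which equals $h(X)$ for a complete case and $Kh(Y)$ for an incomplete one. The information operator is
$$\mathcal I=B^*B=\pi+K^*K.$$
Both $B$ and $\mathcal I$ are contractions in every $L_p$.

*Definition (efficient score).* Let $s_\theta(x,y)=\partial_\theta\log f(y|x;\theta)$. The observed score $\dot\ell$ is $s$ for a complete case and $Ks$ for an incomplete one. Put
$$a=B^*\dot\ell,\qquad h^*=\mathcal I^{-1}a,\qquad \tilde\ell=\dot\ell-Bh^*,\qquad \tilde I=P\tilde\ell\tilde\ell^T=P\dot\ell\dot\ell^T-G[h^*a^T].$$
The inverse exists in $L_2(G)$ under (A1) below, since $\mathcal I\ge1-w$. The last two quantities are the efficient score and the efficient information ([16], Section 25.5).

We use the following conditions.

**(A1)** For some $w\in(0,1)$, we have $\pi_\theta(x)\ge\pi_0:=1-w$ for all $x$ and $\theta$.

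**(A2)** For some $\alpha>1$,
$$\sup_\theta E_\theta\Big[1\{Y\in\mathcal Y_2\}\Big\{\frac{f(Y|X;\theta)}{f_Y(Y;\theta)}\Big\}^{\alpha-1}\Big]<\infty.$$

**(A3)** The set $\Theta$ is compact and convex, with $\theta_0$ in its interior. We have $f(y|x;\theta)=f(y|x;\theta_0)e^{\lambda_\theta(x,y)}$, where $\lambda_{\theta_0}=0$. The first three $\theta$-derivatives of $\lambda_\theta$ are continuous in $\theta$ and bounded by a function $F(x,y)$. For every $k$, both $\sup_\theta E_\theta F^k$ and $(G\otimes Q)F^k$ are finite.

**(A4)** The matrix $\tilde I$ is nonsingular, and the complete cases identify $\theta$ in the sense that, for some $c>0$,
$$E\big[1\{Y\in\mathcal Y_1\}\{\lambda_\theta-\log(\pi_\theta/\pi)\}\big]\le-c|\theta-\theta_0|^2,\qquad\theta\in\Theta.$$

*Note on the conditions.* Only measurability in $(x,y)$ is required. Condition (A2) is the Rényi information condition, and it remains true when $\alpha$ is decreased. By (A3), the first two $\theta$-derivatives of $f$ are continuous in $L_1(G\otimes\mu)$, so $\int f\,d\mu=1$ may be differentiated twice. This gives $E[s|X]=0$ and $E[\dot s+ss^T]=0$. Consequently,
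$$a=-K^*(s-Ks),\qquad E\dot s+QK[(s-Ks)^{\otimes2}]=-P\dot\ell\dot\ell^T. \tag{3.1}$$

**Theorem 3.1.** *Let $2\le p\le\infty$ and let $p'$ be its conjugate exponent. If (A1) holds and $wM_p^2<1-w$, then $\mathcal I$ is invertible on $L_p(G)$ and on $L_{p'}(G)$, with*
$$\|\mathcal I^{-1}\|\le(1-w-wM_p^2)^{-1}.$$
*If $wM_p^2>1-w$, there is a model with $\pi\equiv1-w$ in which $\mathcal I$ is invertible on neither space.*

*Note on the contraction condition.* Identify a perturbation $h\,dG$ with $h$. The operator $I-d_g\Psi$ of [5] then becomes $\pi^{-1}\mathcal I$, and the case $p'=1$ of Theorem 3.1 is Hirose's condition $w<1/2$. For $w>1/2$, the $L_1$ inverse in his derivative formulas need not exist, although $d_g\Psi$ is bounded.

**Theorem 3.2.** *Let $0<w<1$, $\alpha>1$, $\varepsilon>0$ and*
$$\rho=\min\{1/2,\ (\alpha-1)\gamma(w)\}.$$

*(i) Under (A1)–(A4), $\hat\theta_n-\theta_0=O_P(n^{-\rho+\varepsilon})$.*

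*(ii) Suppose $\rho<1/2$. There is a model as in Example 1, with real $X$ and $\theta$, positive $f$ and bounded $F$, which satisfies (A1)–(A4) and in which*
$$n^{\rho+\varepsilon}|\hat\theta_n-\theta_0|\to\infty$$
*in probability along a subsequence.*

The model in (ii) does not depend on $n$.

### 3.1. Proof of Theorem 3.1

The operators on $L_p$ and $L_{p'}$ are adjoint, so we only consider $L_p$. The case $p=2$ is clear. For $p=\infty$, use the Neumann series and $\|\pi^{-1}K^*K\|\le w/(1-w)$.

*Invertibility for $2<p<\infty$.* Write $M=M_p$ and $x^\#=x|x|^{p-2}$. By homogeneity, the definition of $M$ gives
$$|xz^\#-zx^\#|\le M(|x|^p+|z|^p),\qquad x,z\in R.$$
Two-point inequalities of this kind are standard for symmetric Markov operators (Liskevich and Perelmuter [6]). The constant $M_p$ is known from the numerical index of $L_p$ spaces (Martín and Merí [7]).

Apply the inequality to $h\in L_p(G)$ and $z=Kh/M$, and integrate against $r\,dG\,dQ$. Since $\iint hz^\#r\,dG\,dQ=MQ|z|^p$, the terms in $|z|^p$ cancel. We obtain
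$$G[h^\#K^*Kh]=M\iint zh^\#r\,dG\,dQ\ge-M^2G[(1-\pi)|h|^p].$$
Hölder's inequality now gives, for $0\le\xi\le1$,
$$\|(\pi+\xi K^*K)h\|_p\ge(1-w-wM^2)\|h\|_p.$$
The operator is invertible at $\xi=0$. By the method of continuity, it is invertible at $\xi=1$.

*Sharpness.* Suppose first that $p<\infty$. In Example 3, choose $\sigma$ with $wm_p(\sigma)^2=1-w$, and let $X=N$ be missing with probability $w$. By (2.1), $\mathcal Ih$ vanishes at all levels $k\ge1$, so it is bounded. But $h\in L_2\setminus L_p$, and $\mathcal I$ is injective on $L_2$. Hence $\mathcal I$ maps onto neither $L_p$ nor $L_\infty$. For $p=\infty$ and $w>1/2$, use this example with a large finite exponent. ∎

### 3.2. Expansion of the implicitly defined function

An event has *overwhelming probability* if its complement has probability $O(n^{-k})$ for every $k$. As in [1], we write $\xi\prec\zeta$, or $\xi=O_\prec(\zeta)$, if for every $\varepsilon>0$ we have $|\xi|\le n^\varepsilon\zeta$ with overwhelming probability. By (A3), the maximum of $F$ over all pairs occurring in (1.1) is $O_\prec(1)$. The letters $c$ and $C$ denote positive constants.

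Both parts of Theorem 3.2 follow from one expansion. It uses the next condition, which may also be imposed along a subsequence only.

**(H)** There are sets $D=D_n\subset\mathcal Y_2$ and numbers $\Delta=\Delta_n\in[n^{-1},n^{-c}]$ such that
$$\iint_{y\notin D}r\min(r/n,1)\,dG\,dQ\le C\Delta,\qquad G[(K^*1_D)^2]\le C\Delta. \tag{3.2}$$
Moreover, all but $O_\prec(n\Delta)$ of the cases with $Y_j\in D$ contribute to (1.1) a factor that does not depend on $(\theta,g)$.

We remove those constant factors from $J$ and adjust $n'$. This changes neither $\hat g_\theta$ nor $\hat\theta_n$. Let $P_n^\circ\varphi=P_n[\varphi1\{Y\notin D\}]$. If (A2) holds with $\alpha<2$, then (H) holds with $D=\emptyset$ and $\Delta=n^{1-\alpha}$.

*Empirical operators.* Let $T=n/\log^2n$ and $c_0=\pi_0/10$. Call an incomplete case $j$ *good* if
$$Y_j\notin D,\qquad \max_{i\in V}r(X_i,Y_j)\le T,\qquad \int(r1\{r>T\})(x,Y_j)\,G(dx)\le c_0.$$
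Put
$$G_n=\frac1n\sum_{i\in V}\frac{\delta_{X_i}}{\pi(X_i)},\qquad \bar Q_n=\frac1n\sum_{j\notin V}\delta_{Y_j},\qquad Q_n=\frac1n\sum_{j\text{ good}}\delta_{Y_j}.$$
A measure used as a subscript of a norm indicates its $L_2$ norm. Define
$$A_\theta\phi(y)=\int\frac{r_\theta(x,y)}{G_nr_\theta(\cdot,y)}\phi(x,y)\,G_n(dx),\qquad A_\theta^*\phi(x)=\int\frac{r_\theta(x,y)}{G_nr_\theta(\cdot,y)}\phi(x,y)\,Q_n(dy).$$
Then $A_\theta1=1$ and $Q_nA_\theta\phi=G_nA_\theta^*\phi$.

**Lemma 3.3.** *Assume (A1) and (H).*

*(a) With overwhelming probability, $1-2c_0\le G_nr(\cdot,Y_j)\le1+c_0$ for all good $j$, and $A^*1\le1-\pi+3\pi_0/8$ at all complete cases. The number of incomplete cases outside $D$ that are not good is $O_\prec(n\Delta)$.*

*(b) Let $\phi=\phi_n$ be deterministic, with each moment under $G\otimes Q$ and under $r\,dG\,dQ$ bounded in $n$. Then*
$$\|A\phi-K\phi\|_{Q_n}+\|A^*\phi-K^*\phi\|_{G_n}+\|A^*A\phi-K^*K\phi\|_{G_n}\prec\Delta^{1/2}, \tag{3.3}$$
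$$Q_nA\phi=Q_nK\phi+G_nK^*(\phi-K\phi)+O_\prec(\Delta). \tag{3.4}$$
*The bounds depend on $\phi$ only through its moment bounds.*

The proof is in Appendix A.

**Proposition 3.4.** *Assume (A1)–(A4) and (H), and suppose that $h^*\in L_p(G)$ with $2<p<\infty$. For every $\varepsilon>0$, uniformly in $|\theta-\theta_0|\le\Delta^{1/2}$,*
$$\partial_\theta pl_n(\theta)=P_n^\circ\tilde\ell-\tilde I(\theta-\theta_0)+O_P(n^\varepsilon\Delta^{1-1/p}). \tag{3.5}$$
*If also $P_n^\circ\tilde\ell=o_P(\Delta^{1/2})$, then*
$$\hat\theta_n-\theta_0=\tilde I^{-1}P_n^\circ\tilde\ell+O_P(n^\varepsilon\Delta^{1-1/p}). \tag{3.6}$$

*Proof.* Write $t=\theta-\theta_0$. All bounds in Steps 1–5 are uniform in $|t|\le\Delta^{1/2}$.

(Step 1) *An exact equation.* Define functions on the complete cases by
$$u_i=n'\pi(X_i)\hat g_{\theta,i},\qquad v=1-1/u,\qquad \chi=(u-1)^2/u.$$
Equation (1.2) gives $u\ge\pi_0$. Hence
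$$u=1+v+\chi,\qquad |v|\le1/\pi_0,\qquad v^2\le\chi/\pi_0. \tag{3.7}$$
We linearize in $v$ because it is bounded, whereas $u$ can be large.

Put $e_\theta=\pi+A_\theta^*1-1$. Multiplying (1.2) by $\pi(X_i)/u_i$ gives $1=\pi/u+A_\theta^*(1/A_\theta u)+\beta$, where
$$\beta_i=\frac{\pi(X_i)}{u_i}\sum_{j\in J\text{ not good}}\hat p_{ij}\in[0,1].$$
Equivalently,
$$\pi v+A_\theta^*(1-1/A_\theta u)=e_\theta+\beta. \tag{3.8}$$
Since $\sum_i\hat p_{ij}=1$, Lemma 3.3(a) and (H) imply $\pi_0G_n\beta\le G_n[u\beta]\prec\Delta$.

By (A3), the kernel of $A_\theta$ is that of $A$ multiplied by
$$e^{\lambda_\theta}/Ae^{\lambda_\theta}=1+(s-As)^Tt+O_\prec(\Delta), \tag{3.9}$$
uniformly over all pairs. Lemma 3.3 therefore gives $\|e_\theta\|_{G_n}\prec\Delta^{1/2}$. It also gives $e_\theta\le\pi_0/2$ with overwhelming probability, and in that case $A_\theta^*1\le1$.

(Step 2) *The size of the solution.* Multiply (3.8) by $u-1$ and integrate against $G_n$. The second term on the left becomes $Q_n[(A_\theta u-1)^2/A_\theta u]\ge0$. Thus
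$$\pi_0G_n\chi\le G_n[(v+\chi)e_\theta]+G_n[u\beta].$$
We have $\chi e_\theta\le\pi_0\chi/2$ and, by (3.7), $|ve_\theta|\le\pi_0\chi/4+e_\theta^2/\pi_0^2$. It follows that
$$G_n\chi+G_nv^2\prec\Delta. \tag{3.10}$$

Let $\omega=A_\theta(1/u)-1/A_\theta u$. Jensen's inequality and $1/x\ge2-x$ show that $0\le\omega\le\min(A_\theta\chi,1/\pi_0)$. Hence $Q_n\omega\le G_n\chi\prec\Delta$. As $1-1/A_\theta u=A_\theta v+\omega$, equation (3.8) becomes
$$(\pi+A_\theta^*A_\theta)v=e_\theta+\beta-A_\theta^*\omega. \tag{3.11}$$

(Step 3) *Bounded directions.* Let $h(x)$ be deterministic with $|h|\le1$, and integrate (3.11) against $h\,dG_n$. On the left, move the self-adjoint operator onto $h$. By (3.3), (3.9), (3.10) and the Cauchy–Schwarz inequality,
$$G_n[v\,\mathcal Ih]=G_n[he_\theta]+O_\prec(\Delta).$$
By (3.9), (3.3) and (3.1),
$$G_n[he_\theta]=G_n[he_{\theta_0}]-G[ha^T]t+O_\prec(\Delta).$$
Here we also used $(G_n-G)[ha]\prec n^{-1/2}$. Finally, (3.4) gives
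$$G_n[he_{\theta_0}]=G_n[(\pi-1)h]+Q_nAh=Q_nKh-G_nK^*Kh+O_\prec(\Delta).$$
Since $P_n^\circ Bh=G_n[\pi h]+Q_nKh+O_\prec(\Delta)$, we conclude that
$$G_n[(1+v)\mathcal Ih]=P_n^\circ Bh-G[ha^T]t+O_\prec(\Delta). \tag{3.12}$$

(Step 4) *Unbounded directions.* Suppose now that $\|h\|_p\le C$. Let $h^b$ be $h$ clipped to $[-b,b]$, where $b=\Delta^{-1/p}$. Then
$$b\Delta=\Delta^{1-1/p},\qquad\|h-h^b\|_1\le C\Delta^{1-1/p},\qquad |t|\,\|h-h^b\|_2\le C\Delta^{1-1/p}.$$
Apply (3.12) to $h^b/b$. Because $v$ is bounded,
$$G_n[(1+v)\mathcal Ih]=P_n^\circ Bh^b-G[ha^T]t+O_\prec(\Delta^{1-1/p})+O(G_n|\mathcal I(h-h^b)|). \tag{3.13}$$
By Markov's inequality, the last term and $P_n|B(h-h^b)|$ are both $O_P(\Delta^{1-1/p})$.

(Step 5) *The profile score.* The finite-dimensional implicit function theorem shows that $\hat g_\theta$ is twice continuously differentiable. Write $\hat A\phi(Y_j)=\sum_i\hat p_{ij}\phi(X_i,Y_j)$. Since $\hat g_\theta$ is stationary,
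$$\partial_\theta pl_n(\theta)=\frac1n\sum_{i\in V}s_\theta(X_i,Y_i)+\frac1n\sum_{j\in J}\hat As_\theta(Y_j). \tag{3.14}$$
The cases in $J$ that are not good contribute $O_\prec(\Delta)$. At a good case,
$$\hat A\phi-A_\theta\phi=\frac{A_\theta[(v+\chi)(\phi-A_\theta\phi)]}{A_\theta u}=A_\theta[v(\phi-A_\theta\phi)]+O(\max|\phi|\,A_\theta\chi). \tag{3.15}$$
The second equality uses (3.7) and $1/A_\theta u=1-A_\theta v-\omega$.

By (3.1), (3.3) and (3.9), we have $\|A_\theta^*(s_\theta-A_\theta s_\theta)+a\|_{G_n}\prec\Delta^{1/2}$. Therefore
$$Q_n\hat As_\theta=Q_nA_\theta s_\theta-G_n[va]+O_\prec(\Delta).$$
Expand $s_\theta$ and $A_\theta$ in $t$, and apply (3.4) to $s$. This gives
$$\partial_\theta pl_n(\theta)=P_n^\circ\dot\ell-G_n[(1+v)a]+H_nt+O_\prec(\Delta),$$
where
$$H_n=\frac1n\sum_{i\in V}\dot s(X_i,Y_i)+Q_nA[\dot s+(s-As)^{\otimes2}].$$
By (3.2), $Q(D)\le C\Delta^{1/2}$. Hence (3.3) and (3.1) yield $H_n=-P\dot\ell\dot\ell^T+O_\prec(\Delta^{1/2})$. Applying Step 4 to the components of $h^*$, for which $\mathcal Ih^*=a$, proves (3.5).

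(Step 6) *The maximizer.* Appendix B shows that, for some $c>0$, $|\hat\theta_n-\theta_0|^2\le\Delta':=\max(\Delta,n^{-c})$ with probability tending to one. On this event $\hat\theta_n$ is an interior point for large $n$, so the profile score vanishes there.

Condition (H) remains true with $\Delta'$ in place of $\Delta$. Fix $\zeta\in(1,2-2/p)$. By (3.5), with probability tending to one,
$$|\hat\theta_n-\theta_0|^2\le\max\{\Delta,(\Delta')^\zeta\}.$$
Since $\Delta\ge1/n$, finitely many repetitions reduce the bound to $\Delta$. One more application of (3.5) gives (3.6). ∎

### 3.3. Proof of Theorem 3.2(i)

As $\gamma(w)>1/2$, we may assume $\alpha<2$ without changing $\rho$. Take $D=\emptyset$ and $\Delta=n^{1-\alpha}$. Then $P_n\tilde\ell=O_P(n^{-1/2})=o_P(\Delta^{1/2})$.

The function $a$ has all moments. By Theorem 3.1, $h^*\in L_p(G)$ for every $p<p_w$. Apply (3.6) with $p$ close to $p_w$. ∎

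## 4. Example 3 continued: proof of Theorem 3.2(ii)

We add rare and very precise outcomes to the ladder. At suitable sample sizes, most of them match no complete case, and the likelihood ignores them. The growth of $h$ amplifies the resulting bias.

Since $\rho<1/2$, we have $\alpha<2$.

*Choice of the ladder.* If $w>1/2$, choose a finite $p>p_w$ such that
$$(\alpha-1)(1-1/p)<\min(1/2,\rho+\varepsilon). \tag{4.1}$$
Because $wM_p^2>1-w$, there are $\delta\in(0,1/3)$ and $\sigma\in(0,1)$ with
$$1-w+w\delta=w(1-3\delta)m_p(\sigma)^2. \tag{4.2}$$
Take $\tau$ and $h$ as in Section 2.3. If $w\le1/2$, take instead $p=\infty$, $\tau=1/2$, $\delta=1/4$ and $h(k)=(-1)^k$. Then (4.1) holds as well.

*The model.* Let $X=N+U$, where $U$ is uniform on $[0,1)$ and independent of the level $N$. Call the levels $2!,3!,\dots$ *special*. For a small $\kappa>0$, fixed below, put at special levels
$$\eta_k=q_k^\kappa,\qquad L_k=\big\lceil q_k^{1-1/(\alpha-1)}\big\rceil,\qquad n_k=\lfloor\eta_kL_k/q_k\rfloor.$$
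At other levels put $\eta_k=0$. Let $\Theta=[-1/4,1/4]$ and $\theta_0=0$. The outcome $Z$ is generated by one of four mechanisms.

1. With probability $1-3\delta$, report a rung as in Section 2.3.
2. With probability $\delta$, report the level $N$. With conditional probability $\eta_N$, attach to it the label $\lfloor L_NU\rfloor$.
3. With probability $\delta$, report a sign $\pm$, with conditional probabilities $\{1\pm(\theta+\varphi(X))\}/2$. The function $\varphi$ is chosen below.
4. With probability $\delta$, report noise that is independent of $X$. If $z$ has probability $\nu(z)$ of being produced by mechanisms 1 and 2, the noise equals $z$ with probability $\nu(z)^2$. Otherwise it is a blank.

Rungs, levels, labelled levels, signs and the blank are distinct symbols. All of them have positive probability for every $x$. The covariate is missing independently with probability $w$. A continuous outcome with the same likelihood is obtained by coding $Z$ as an integer and adding an independent uniform variable.

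*The least favorable direction.* Let $\mathcal I_0$ be the information operator when $\varphi=0$. We claim that $\mathcal I_0h$ is bounded. This is clear if $p=\infty$, so let $p<\infty$.

For an outcome $z$ of mechanism 1 or 2, let $h_1(z)$ be the conditional mean of $h$ given that $z$ was produced by that mechanism. Then $\nu(z)|h_1(z)|\le G|h|$, and
$$E[h|Z=z]=\frac{h_1(z)+\delta\nu(z)Gh}{1+\delta\nu(z)}=h_1(z)+O(1). \tag{4.3}$$
Mechanisms 3 and 4 make a bounded contribution to $E\{E[h|Z]\mid X\}$. By (2.1) and (4.2),
$$\mathcal I_0h=\{1-w+w\delta-w(1-3\delta)m_p(\sigma)^2\}h+O(1)=O(1),$$
as claimed.

Put $\bar h=h-Gh$ and $\varphi=c_1\mathcal I_0\bar h$, with $c_1>0$ so small that $|\varphi|\le1/4$. Then $G\varphi=0$ and $G[\varphi\bar h]>0$. In the resulting model, $Ks=\pm1$ at the two signs and $Ks=0$ elsewhere. Hence
$$a=w\delta\varphi,\qquad\mathcal I\bar h=\mathcal I_0\bar h+w\delta G[\varphi\bar h]\varphi=\{c_1^{-1}+w\delta G[\varphi\bar h]\}\varphi.$$
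It follows that $h^*=c_2\bar h$ for some $c_2>0$. In particular, $h^*\in L_{\tilde p}(G)$ for every $\tilde p<p$.

*Verification of (A1)–(A4).* Conditions (A1) and (A3) hold, with bounded $F$. The inequality in (A4) follows from Pinsker's inequality for the signs, and $\tilde I\ge(1-w)Es^2>0$.

The ratio $f/f_Y$ is bounded at the signs and the blank. At all other outcomes it does not depend on $\theta$. The rung $l$ and the unlabelled level $l$ have probability $O(q_l)$ and ratio $O(1/q_l)$. The labelled outcomes of a special level $l$ have total probability of order $\eta_lq_l$ and ratio at most $L_l/q_l$. Thus the expression in (A2) is at most
$$C+C\sum_lq_l^{2-\alpha}+C\sum_{l\text{ special}}\eta_lq_l(L_l/q_l)^{\alpha-1}\le C+C\sum_l\eta_l<\infty.$$

*Verification of (H).* Let $k$ run through the special levels. Write $n=n_k$, $q=q_k$, $\eta=\eta_k$ and $L=L_k$. Let $D$ be the set of incomplete observations with a labelled outcome of level $k$, and put $\Delta=\eta^2q$. For small $\kappa$, the number $n\Delta\asymp\eta^3L$ grows like a positive power of $n$.

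We bound the first integral in (3.2) in three parts.

- Outcomes without labels contribute at most $C/n+C\sum_l\min(q_l,1/n)=O(n^{-1}\log n)$.
- Labelled outcomes of levels $l<k$ contribute $O(\sum_lL_l/n)$, the sum being over special $l<k$. This is $n^{-1+o(1)}$, because $l=o(k)$.
- Labelled outcomes of levels $l>k$ have total probability $O(q^3)$, because $l\ge3k$.

Each part is $O(\Delta)$. Also $K^*1_D\le\eta1\{N=k\}+\eta q$, which gives the second bound in (3.2).

With overwhelming probability, at most $2nq\le2\eta L$ complete cases have level $k$. Their covariates occupy at most a fraction $2\eta$ of the $L$ label cells. Condition on the complete cases and apply Bernstein's inequality. The number of observations in $D$ whose cell is occupied is then $O_\prec(n\cdot\eta q\cdot\eta)=O_\prec(n\Delta)$. Every other observation $z$ in $D$ has the constant likelihood factor $w\delta\nu(z)^2$. So (H) holds.

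*The bias.* Special levels are even, so $\bar h(k)\asymp q^{-1/p}$ for large special $k$. By (4.3), on $D$,
$$-\tilde\ell=Kh^*=\frac{c_2\bar h(k)}{1+\delta\nu(z)}\asymp q^{-1/p}.$$
The number of observations in $D$ is binomial, with mean of order $n\eta q\to\infty$. Hence, with probability tending to one,
$$P_n^\circ\tilde\ell-P_n\tilde\ell\asymp\eta q^{1-1/p}\asymp n^{-\rho_\kappa},\qquad \rho_\kappa=\frac{1-1/p+\kappa}{1/(\alpha-1)-\kappa}.$$
By (4.1), we can fix $\kappa$ so small that $\rho_\kappa<\min(1/2,\rho+\varepsilon)$. The displayed term then dominates $P_n\tilde\ell=O_P(n^{-1/2})$. It is $o(\Delta^{1/2})$ because $p>2$.

We may therefore apply (3.6) with any $\tilde p\in(2,p)$. Its remainder is of order $q^{(1+2\kappa)(1-1/\tilde p)}$, up to an arbitrarily small power of $n$. Since $p>2$,
$$(1+2\kappa)(1-1/p)>1-1/p+\kappa.$$
The remainder is thus negligible for $\tilde p$ close to $p$. We conclude that $\hat\theta_n\asymp n^{-\rho_\kappa}$ along $(n_k)$, with probability tending to one. ∎

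## 5. Asymptotic normality and efficiency

Above the critical order, the profile likelihood can be used as a parametric likelihood. In particular, the information can be estimated by its exact second derivative. Murphy, Rossini and van der Vaart [8] and Murphy and van der Vaart [9] used finite differences for this purpose, and the difficulty of differentiating exactly was a motivation of [5].

**Theorem 5.1.** *Assume (A1)–(A4) with $(\alpha-1)\gamma(w)>1/2$.*

*(i) We have*
$$\sqrt n(\hat\theta_n-\theta_0)=\tilde I^{-1}\sqrt nP_n\tilde\ell+o_P(1)\xrightarrow{d}N(0,\tilde I^{-1}),$$
*and $2n\{pl_n(\hat\theta_n)-pl_n(\theta_0)\}\xrightarrow{d}\chi_d^2$.*

*(ii) At $\theta=\hat\theta_n$, we have $\|\partial_\theta\log\hat g_\theta+h^*\|_{G_n}\to0$ and $-\partial_\theta^2pl_n(\theta)\to\tilde I$ in probability.*

*(iii) For each bounded measurable $\psi$, the estimator $\hat G_n\psi$ is asymptotically linear with the efficient influence function*
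$$B\mathcal I^{-1}\psi-G\psi-G[\psi h^{*T}]\tilde I^{-1}\tilde\ell.$$
*If $\mathcal F$ is a uniformly bounded class with polynomial $L_2(G)$ bracketing numbers, then $\sqrt n(\hat G_n-G)$ converges weakly in $\ell^\infty(\mathcal F)$ to a tight Gaussian process.*

*If there is no parameter $\theta$, then (iii) holds under (A1) and (A2), with the last term of the influence function omitted.*

*Proof.* We may assume $\alpha<2$. Take $D=\emptyset$ and $\Delta=n^{1-\alpha}$. Fix $p\in(2,p_w)$ with $(\alpha-1)(1-1/p)>1/2$.

*Proof of (i).* The remainders in Proposition 3.4 are $o_P(n^{-1/2})$. The first assertion is (3.6). The second follows by integrating (3.5) from $\theta_0$ to $\hat\theta_n$.

*Proof of (ii).* We work uniformly in $|\theta-\theta_0|\le\Delta^{1/2}$. Put $z=\partial_\theta\log\hat g_\theta$ and
$$\hat A^*\phi(X_i)=\pi(X_i)\sum_{j\in J}\hat p_{ij}\phi(X_i,Y_j),\qquad\hat a=-\hat A^*(s_\theta-\hat As_\theta).$$
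Differentiation of (1.2) gives
$$(\pi+\hat A^*\hat A)z=-\hat a. \tag{5.1}$$
The operator on the left is at least $\pi_0$ on $L_2(G_n)$.

By (3.10), $\max u\le2+nG_n\chi\prec n\Delta$. Since $(u-1)^2=u\chi$, we obtain $\|u-1\|_{G_n}\prec\sqrt n\Delta$. This is a negative power of $n$, because $\alpha>3/2$.

For any $\phi$ with $|\phi|\le1$, possibly random,
$$\hat A^*\phi=u\{A_\theta^*(\phi/A_\theta u)+O(\beta)\}.$$
The expression in braces is bounded. By Steps 1 and 2 of Proposition 3.4, it is within $O_\prec(\Delta^{1/2})$ of $A^*\phi$ in $L_2(G_n)$. Hence $\|\hat A^*\phi-A^*\phi\|_{G_n}\prec\sqrt n\Delta$. The left side of (3.15) is bounded, so that formula also gives $\|\hat A\phi-A\phi\|_{Q_n}\prec\Delta^{1/2}$.

Together with (3.3), these bounds show that $\|\hat a-a\|_{G_n}=o_P(1)$. By (5.1), they also show that for every fixed bounded $h$,
$$\pi_0\|z+h\|_{G_n}\le\|\mathcal I(h-h^*)\|_{G_n}+o_P(1).$$
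Letting $h$ approach $h^*$ in $L_2(G)$ proves the first assertion. Differentiating (3.14) and using the same bounds, we get
$$\partial_\theta^2pl_n=H_n-G_n[\hat az^T]+o_P(1)=-P\dot\ell\dot\ell^T+G[ah^{*T}]+o_P(1)=-\tilde I+o_P(1).$$

*Proof of (iii).* Let $|\psi|\le1$ and $h_\psi=\mathcal I^{-1}\psi$. Then $Gh_\psi=G\psi$, and $\|h_\psi\|_p\le C$ by Theorem 3.1. Lemma 3.3 gives $n-n'\prec n\Delta$. On the event $|\hat\theta_n-\theta_0|\le\Delta^{1/2}$, equations (3.7) and (3.10) give
$$\hat G_n\psi=(n/n')G_n[u\psi]=G_n[(1+v)\psi]+O_\prec(\Delta).$$
The function $\mathcal I(h_\psi-h_\psi^b)$ is bounded by $1+b$. By Bernstein's inequality, the last term of (3.13) is $O_\prec(\Delta^{1-1/p})$. Therefore
$$\sqrt n(\hat G_n-G)\psi=\sqrt n(P_n-P)Bh_\psi^b-G[\psi h^{*T}]\sqrt n(\hat\theta_n-\theta_0)+o_P(1). \tag{5.2}$$
By a union bound, this holds uniformly over any deterministic family of polynomially many such $\psi$. For fixed $\psi$, we have $h_\psi^b\to h_\psi$ in $L_2(G)$, and the linear expansion follows. Its influence function is the efficient one ([16], Section 25.5).

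For the last assertion, assume $|\psi|\le1$ on $\mathcal F$. Cover $\mathcal F$ by polynomially many brackets of size $1/n$, with endpoints bounded by one. As $\hat G_n$ is a positive measure, it suffices to prove asymptotic equicontinuity over these endpoints, where (5.2) holds uniformly.

The map $\psi\mapsto Bh_\psi^b$ is Lipschitz in $L_2$, and its values are bounded by $b\le n^{1/p}$. For $m\ge2$ functions with sup-norm at most $b$ and $L_2$ norm at most $\sigma$, the expected maximum of the empirical process is at most
$$C\{\sigma\sqrt{\log m}+bn^{-1/2}\log m\}$$
([16], Lemma 19.33). Chain through $O(\log n)$ dyadic nets. The expected modulus of continuity at distance $\delta$ of the first term in (5.2) is then at most
$$C\delta\sqrt{\log(1/\delta)}+Cbn^{-1/2}\log^2n.$$
This tends to zero as $n\to\infty$ and then $\delta\to0$. The second term in (5.2) is Lipschitz in $\psi$, with constant $O_P(1)$. ∎

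### 5.1. Efficiency in Examples 1 and 2

*Example 1.* Assume (A3), that $\theta$ is identifiable from complete data, and that $Ess^T$ is nonsingular. The inequality in (A4) follows from compactness and Taylor's formula, and $\tilde I\ge(1-w)Ess^T$.

Suppose that $Z\in R^k$ has a uniformly bounded conditional Lebesgue density, and that $\sup_\theta E_\theta|Z|^\nu<\infty$. For $\alpha<2$, the expression in (A2) is at most $C\sup_\theta\int f_Z(z;\theta)^{2-\alpha}dz$, where $f_Z$ is the marginal density. By Hölder's inequality, this is finite if $\nu(2-\alpha)>k(\alpha-1)$. Theorem 5.1 therefore applies when
$$\nu>\frac{k}{2\gamma(w)-1}.$$

If $Z$ has all moments, uniformly in $\theta$, the theorem applies at every missing fraction. This covers normal linear regression, with variance bounded away from zero, for any covariate distribution with all moments and nonsingular $EXX^T$.

*Example 2.* Condition (A1) says that $P(x\in S_0)\ge1-w$ for all $x$. For $\alpha<2$, the expression in (A2) is
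$$E\sum_{l=1}^NG(S_l)^{2-\alpha}\le EN^{\alpha-1}.$$
Thus $EN<\infty$ is enough for Theorem 5.1(iii) at every $w<1$. There is no restriction on the sample space or on the shapes of the cells.

## 6. Discussion

The exponent in Theorem 3.2 has two factors. A fraction of the sample of order up to $n^{1-\alpha}$ can consist of incomplete cases that are too informative to be matched by the complete ones. The inverse information operator can then turn a perturbation of size $\Delta$ into an error of size about $\Delta^{\gamma(w)}$. Under Hirose's condition there is no such amplification. For every $w>1/2$ it can occur.

The failure in Section 4 belongs to the likelihood (1.1). In the same model, the estimator that uses only the complete cases is $\sqrt n$-consistent.

Our rates are determined up to arbitrarily small powers of $n$, and we do not decide efficiency on the curve $(\alpha-1)\gamma(w)=1/2$. The results concern the estimator supported on the complete cases. They also assume a dominated kernel, which excludes a continuous component of $X$ that is always observed.

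## Appendix A: Proof of Lemma 3.3

We may assume $Q\ne0$. We may also assume $|\phi|\le1$. Indeed, with overwhelming probability, truncation of $\phi$ at $n^\varepsilon$ changes none of its values at the pairs $(X_i,Y_j)$. It changes $K\phi$, $K^*\phi$ and $K^*K\phi$ by less than any power of $1/n$ in $L_1$. Then rescale.

We use two inequalities. For deterministic $0\le\zeta\le1$, Bernstein's inequality gives
$$G_n\zeta\prec G\zeta+1/n,\qquad\bar Q_n\zeta\prec Q\zeta+1/n. \tag{A.1}$$
For independent elements $\xi_i$ of a Hilbert space and $k\ge2$, Rosenthal's inequality (Pinelis [11]) states that
$$E\Big\|\sum(\xi_i-E\xi_i)\Big\|^k\le C_k\Big\{\Big(\sum E\|\xi_i\|^2\Big)^{k/2}+\sum E\|\xi_i\|^k\Big\}.$$
We apply it conditionally, to at most $n$ variables bounded by a power of $n$. If the conditional second moments have sum $O_\prec(\sigma^2)$ and $\max\|\xi_i\|\prec\sigma$, with $\sigma\ge1/n$, it shows that the centered sum is $O_\prec(\sigma)$.

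For a function $\Gamma(x,y)$, the notation $G\Gamma$ means integration in $x$ and $Q\Gamma$ means integration in $y$. The same applies to the empirical measures. Put
$$\bar r=\min(r,T)1_{D^c},\qquad\zeta_1=G[r1\{r>T\}1_{D^c}],\qquad\zeta_2=Q[r1\{r>T\}1_{D^c}].$$
The functions $\zeta_1$ and $\zeta_2$ take values in $[0,1]$. By (3.2), their integrals are at most $C\Delta\log^2n$. Hence
$$\bar Q_n\zeta_1+G_n\zeta_2\prec\Delta. \tag{A.2}$$

(Step 1) *Row and column sums.* Given $Y_j$, the quantity $G_n\bar r(\cdot,Y_j)$ is an average of independent terms in $[0,T/\pi_0]$ with means at most one. By Bernstein's inequality, it is within $c_0$ of $G\bar r(\cdot,Y_j)$, except with probability at most $2e^{-c\log^2n}$. In the same way, $\bar Q_n\bar r(X_i,\cdot)\le1-\pi(X_i)+c_0$. These bounds hold simultaneously for all $i$ and $j$ with overwhelming probability.

At a good case, $r=\bar r$ on the sample and $G\bar r\ge1-c_0$. This proves the bound on $G_nr$. It also gives
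$$A^*1\le\frac{1-\pi+c_0}{1-2c_0}\le1-\pi+\frac{3\pi_0}8.$$

(Step 2) *Fluctuations.* We show that, for deterministic $|\Gamma|\le2\bar r$,
$$\|(G_n-G)\Gamma\|_{\bar Q_n}+\|(\bar Q_n-Q)\Gamma\|_{G_n}+\|(\bar Q_n-Q)\Gamma\|_G\prec\Delta^{1/2}, \tag{A.3}$$
$$(G_n-G)(\bar Q_n-Q)\Gamma\prec\Delta. \tag{A.4}$$

Condition on $V$ and on the incomplete cases. The complete cases are then independent. The conditional mean of $G_n$ is $\nu_nG$, where $\nu_n=|V|/(nG\pi)=1+O_\prec(n^{-1/2})$. Consider
$$\xi_i=\frac{\Gamma(X_i,\cdot)}{n\pi(X_i)}\in L_2(\bar Q_n).$$
By Step 1, $\|\xi_i\|^2\le CTn^{-2}\bar Q_n\bar r(X_i,\cdot)\prec1/n$. The conditional second moments have sum at most $C\bar Q_n[G\bar r^2/n]$. This is $O_\prec(\Delta)$ by (3.2) and (A.1), since $G\bar r^2/n\le1$.

Rosenthal's inequality gives the first bound in (A.3). The other two follow by exchanging the roles of the complete and the incomplete cases.

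For (A.4), put $\zeta=(\bar Q_n-Q)\Gamma$ and condition as before. We know that $\|\zeta\|_G\prec\Delta^{1/2}$, and Step 1 gives $\max_i|\zeta(X_i)|\prec1$. Rosenthal's inequality yields $G_n\zeta-\nu_nG\zeta\prec(\Delta/n)^{1/2}$. The term $(\nu_n-1)G\zeta$ obeys the same bound, and $(\Delta/n)^{1/2}\le\Delta$.

(Step 3) *Cases that are not good.* By (A.2), $O_\prec(n\Delta)$ cases have $\zeta_1(Y_j)>c_0$. Now take $\Gamma=T1\{r>T\}1_{D^c}$. By (A.4), the number of pairs with $Y_j\notin D$ and $r(X_i,Y_j)>T$ is at most
$$\frac{n^2}TG_n\bar Q_n\Gamma\le\frac{n^2}T\{G_n\zeta_2+\bar Q_n\zeta_1+O_\prec(\Delta)\}\prec n\Delta.$$
This completes (a).

With overwhelming probability, the nonnegative function $(\bar Q_n-Q_n)\bar r$ is at most $2$ on the sample, and so is each column sum. Consequently,
$$G_n(\bar Q_n-Q_n)\bar r+\|(\bar Q_n-Q_n)\bar r\|_{G_n}^2\prec\Delta. \tag{A.5}$$

(Step 4) *Proof of (3.3).* At good cases, $G_n[r\phi]=G_n[\bar r\phi]$ and $|G[\bar r\phi]-K\phi|\le\zeta_1$. By (A.2) and (A.3),
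$$\|G_n[r\phi]-K\phi\|_{Q_n}\prec\Delta^{1/2}.$$
In particular, $\|G_nr-1\|_{Q_n}\prec\Delta^{1/2}$. Since $|A\phi-G_n[r\phi]|\le|G_nr-1|$, the first bound in (3.3) follows.

The operator $A^*$ is a contraction from $L_2(Q_n)$ to $L_2(G_n)$, because $A1=1$ and $A^*1\le1$. Also,
$$|A^*\phi-Q_n[\bar r\phi]|\le A^*|G_nr-1|.$$
By (A.5) and (A.3), we may replace $Q_n$ first by $\bar Q_n$ and then by $Q$, at a cost of $O_\prec(\Delta^{1/2})$ in $L_2(G_n)$. Finally,
$$|Q[\bar r\phi]-K^*\phi|\le\zeta_2+K^*1_D,$$
which has the same order by (A.1), (A.2) and (3.2). This proves the second bound. The third follows from
$$A^*A\phi-K^*K\phi=A^*(A-K)\phi+(A^*-K^*)K\phi.$$

(Step 5) *Proof of (3.4).* Put $\bar\phi=\phi-K\phi$ and $\Gamma=\bar r\bar\phi$. Then $A\phi-K\phi=A\bar\phi$. At good cases,
$$A\bar\phi-G_n\Gamma=(1-G_nr)A\bar\phi.$$
Both factors on the right are $O_\prec(\Delta^{1/2})$ in $L_2(Q_n)$. Using (A.5) and (A.4), we obtain
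$$Q_nA\bar\phi=G_nQ\Gamma+(\bar Q_n-Q)G\Gamma+O_\prec(\Delta).$$
As $K\bar\phi=0$, we have $|G\Gamma|\le2\zeta_1$. The middle term is therefore $O_\prec(\Delta)$. Moreover,
$$Q\Gamma=K^*\bar\phi-K^*(1_D\bar\phi)+O(\zeta_2).$$
The function $K^*(1_D\bar\phi)$ has $G$-mean zero and is bounded by $2K^*1_D$. By Bernstein's inequality and (3.2), its $G_n$-integral is $O_\prec((\Delta/n)^{1/2})$, and hence $O_\prec(\Delta)$. This proves (3.4). ∎

## Appendix B: A preliminary rate for the global maximizer

We show that (A1)–(A4) imply $\hat\theta_n-\theta_0=o_P(n^{-c})$ for some $c>0$. The idea is to bound the profile likelihood by the conditional likelihood of the complete cases.

Assume $\alpha<2$, and use Lemma 3.3 with $D=\emptyset$ and $\Delta=n^{1-\alpha}$. Choose $\kappa>0$ with $(1-2\kappa)(\alpha-1)\ge2\kappa$.

Let $N_\theta$ count the incomplete cases with $\max_{i\in V}r_\theta(X_i,Y_j)>n^{1-\kappa}$. The set where $f_Y(y;\theta)>n^\kappa f_Y(y;\theta_0)$ has $Q$-measure at most $n^{-\kappa}$. Outside this set, $r_\theta>n^{1-\kappa}$ implies that the ratio in (A2) exceeds $n^{1-2\kappa}$. A union bound over pairs and (A2) give
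$$EN_\theta\le n^{1-\kappa}+n^2\cdot n^{\kappa-1}\cdot Cn^{-(1-2\kappa)(\alpha-1)}\le Cn^{1-\kappa}. \tag{B.1}$$

Fix $\theta$. Put $U_i=n\pi(X_i)\hat g_{\theta,i}$, so that $G_nU=1$. Bound $pl_n(\theta_0)$ from below by using weights proportional to $1/\pi(X_i)$. Since $G_n1=1+O_\prec(n^{-1/2})$,
$$pl_n(\theta)-pl_n(\theta_0)\le\frac1n\sum_{i\in V}\{\lambda_\theta(X_i,Y_i)+\log U_i\}+\frac1n\sum_{j\in J}\log\frac{G_n[r_\theta U]}{G_nr}(Y_j)+O_\prec(n^{-1/2}).$$

As $U_i\le n$, each term of the second sum is bounded above by $O_\prec(1)$. Use this bound for the cases that are not good or are counted by $N_\theta$. For the other cases, use
$$\log G_n[r_\theta U]\le G_n[r_\theta U]-1,\qquad Q_n|\log G_nr|\prec\Delta^{1/2}.$$
By Bernstein's inequality, with overwhelming probability,
$$\bar Q_n\min(r_\theta,n^{1-\kappa})(X_i,\cdot)\le1-\pi_\theta(X_i)+n^{-\kappa/3},\qquad i\in V.$$
The second sum, divided by $n$, is therefore at most
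$$\frac1n\sum_{i\in V}\Big\{1-U_i\frac{\pi_\theta}{\pi}(X_i)\Big\}+O_\prec(n^{-\kappa/3}+N_\theta/n).$$
Now $\log U+1-U\pi_\theta/\pi\le-\log(\pi_\theta/\pi)$. By (A3) and (A4),
$$pl_n(\theta)-pl_n(\theta_0)\le-c|\theta-\theta_0|^2+O_\prec(n^{-\kappa/3}+N_\theta/n).$$

Apply this on a net of $\Theta$ with mesh $n^{-\delta}$ and $O(n^{d\delta})$ points, where $\delta=\kappa/(3d+3)$. By (B.1), the maximum of $N_\theta/n$ over the net is $O_P(n^{-\delta})$. By (A3), $pl_n$ is Lipschitz with constant $O_\prec(1)$. Since $pl_n(\hat\theta_n)\ge pl_n(\theta_0)$, we obtain $|\hat\theta_n-\theta_0|^2=O_P(n^{-\delta/2})$. ∎
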